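# 3-WL in Near-Linear Time on Graphs with Small Parts: Which Structural Interactions Do Graph Neural Networks Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order Graph Neural Networks (GNNs) inherit both their expressive power and their cost from the Weisfeiler-Leman (WL) tests. Hevapathige and Wang proposed to approach 3-WL more cheaply through permutation-invariant graph partitioning. We show that when the parts are small, 3-WL can be reached exactly at nearly the cost of 1-WL. Given a graph with $n$ vertices, $m$ edges and parts of size at most $s$, a deterministic algorithm computes a complete invariant for 3-WL equivalence in time $s^{O(1)}(n+m)\log^3 n$. The standard bound is $O(n^3\log n)$. The algorithm selects a permutation-invariant set of interactions of near-linear size, on which message passing has exactly the power of 3-WL. More generally, for every fixed $k\ge2$ we decide $(k+1)$-WL equivalence in time $(m+n^{k-1/(k-1)})(s\log n)^{O(1)}$. Finally, we show that near-linear time for 4-WL, even with $s=4$, would give near-linear triangle detection.

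## 1 Introduction

Message-passing GNNs scale well, but their expressivity is bounded by 1-WL (Xu et al., 2019; Morris et al., 2019). The usual route beyond this bound is the $k$-dimensional folklore test, $k$-FWL, which is as expressive as $(k+1)$-WL. It colours all $k$-tuples of vertices and runs in time $O(n^{k+1}\log n)$ (Immerman & Lander, 1990). Already for $k=2$, the corresponding networks process every triple of vertices in every layer (Maron et al., 2019). Any method that writes down the colouring needs time $n^k$, however sparse the graph is.

Hevapathige & Wang (2023) suggested letting a permutation-invariant partition decide which interactions a network processes. Their Graph Partitioning Neural Networks (GPNNs) trade expressivity for cost in the range between 1-WL and 3-WL. This leaves a basic question: can a partition remove the cost of 3-WL while keeping all of its power?

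**Present work.** We answer this question positively for partitions with small parts. This case contains the classical hard instances, since the graphs of Cai et al. (1992) have parts of size four. The key observation is that a small part can interact with the rest of the graph in only a few linearly independent ways. These interactions can be routed through a few other parts, which can be found without examining all pairs. Our contributions are:

- **Near-linear 3-WL:** For parts of size $n^{o(1)}$, we compute the 3-WL vertex partition and a complete invariant for 3-WL equivalence in time $(n+m)^{1+o(1)}$. The exponent is optimal.
- **GNN architecture:** We give a sparse, permutation-invariant network with exactly the power of 3-WL.
- **Higher orders:** For such parts and every fixed $k\ge3$, we decide $k$-FWL equivalence in time $n^{k-1/(k-1)+o(1)}$, which is less than the size of the colouring. An invariant at least as strong as $k$-FWL costs only $n^{\lceil (k+1)/2\rceil+o(1)}$.
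- **A barrier:** We reduce triangle detection to 4-WL equivalence with parts of size four.

## 2 Related Work

**Sparse higher-order GNNs.** Local and distance-restricted networks discard interactions by a fixed rule, without a general guarantee of keeping the original power (Morris et al., 2020; Zhou et al., 2023). Chen et al. (2025) preserve the power of 2-FWL by confining triples to biconnected components, and arXiv:2612.15180 extends this approach to separation pairs. Both remain dense on 3-connected graphs. Our bounds do not depend on connectivity.

**Complexity of WL.** Colour refinement takes time $O((n+m)\log n)$ (see Berkholz et al., 2017). For $k\ge2$, recent work still uses the bound $O(n^{k+1}\log n)$ (Dorfman et al., 2026), and unconditional lower bounds show that the exponent must grow with $k$ (OpenAI, 2026; arXiv:2612.37711). For constant $s$, group theory decides isomorphism in polynomial time (Furst et al., 1980), but that is a different question from WL equivalence.

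**Techniques.** Lichter et al. (2019) and Döring & Neuen (2026) use semisimple matrix algebras to bound the number of WL rounds. Fuhlbrück et al. (2021) organise colour classes of size four into cliques of direct connections, a precursor of our clusters. We combine this algebraic view with union by size and congruence closure (Downey et al., 1980). For $k\ge3$ we also use degree splitting (Alon et al., 1997) and incremental rule evaluation (McAllester, 2002).

## 3 Partitions and Interaction Complexes

In this section, we define the structure that records which parts interact.

A *partitioned graph* is a simple graph $G$ with an ordered partition $V_1,\dots,V_p$ of its vertices into nonempty parts. We write $n\ge2$ for the number of vertices, $m$ for the number of edges and $s$ for the largest part size. Isomorphisms and WL tests treat the index of a part as a vertex colour. Fix $k\ge2$. The notation $\tilde O$ hides a factor $O((s\log n)^c)$, with constants depending only on $k$.

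**Definition 3.1 (Interaction Complex).** An *interaction complex* for $G$ is a family $\mathcal T$ of subsets of $[p]$, called *faces*, such that:

- every face has size at most $k+1$, and subsets of faces are faces;
- $\mathcal T$ contains every $\{i\}$, every $\{i,i+1\}$, and every $\{i,j\}$ with an edge between $V_i$ and $V_j$.

The smallest such family is the *base complex*, and the largest is the *full complex*. A tuple of indices is *active* if its entries form a face. A tuple of vertices is active if its tuple of part indices is.

## 4 Proposed GNN Architecture

The network keeps one embedding for each active $k$-tuple $\mathbf v$. Initially, $\alpha^{(0)}(\mathbf v)$ records the part indices, equalities and adjacencies of its entries. Let $\mathbf v[t/w]$ be $\mathbf v$ with its $t$-th entry replaced by $w$. Then

$$
\alpha^{(\ell+1)}(\mathbf v)=\mathrm{Upd}\Big(\alpha^{(\ell)}(\mathbf v),\ \mathrm{Agg}\{\!\{(\alpha^{(\ell)}(\mathbf v[t/w]))_{t\in[k]}\mid(\mathbf v,w)\text{ active}\}\!\}\Big).\tag{1}
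$$

The embedding of a vertex $v$ is that of $(v,\dots,v)$. The graph is represented by the multiset of all tuple embeddings. As usual, we assume injective functions and sufficiently many layers, and we refer to embeddings as colours. On the full complex, (1) is $k$-FWL.

We write GPNN$_k^\sharp$ for this network on the complex $\mathcal T_k(G)$ constructed in Appendix A. The construction gives each index $i$ a set $\mathrm{Hub}(i)$ of at most $s$ indices. For $k=2$ it has three rules:

- *Link* adds a triangle through each common hub of an active pair.
- *Merge* reroutes parts when two hubs turn out to carry the same information.
- *Register* connects all parts that share two hubs to a few representatives.

Two further rules handle $k\ge3$.

**Remark 4.1.** For $k=2$, equation (1) has the form of the GPNN interaction update. The difference is that the selected interactions may join distant parts.

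## 5 Expressivity Analysis

Our first theorem says that the selection loses nothing. All proofs are in Appendix B.

**Theorem 5.1.** *Let $k\ge2$, and let $G,H$ be partitioned graphs.*

1. *If $k$-FWL does not distinguish $G$ and $H$, then $\mathcal T_k(G)=\mathcal T_k(H)$. In particular, $\mathcal T_k$ is permutation-invariant.*
2. *GPNN$_k^\sharp$ distinguishes $G$ and $H$ if and only if $k$-FWL does.*
3. *GPNN$_k^\sharp$ and $k$-FWL induce the same partition of $V(G)$.*

For $k=2$, the colour of any pair can be recovered through at most $s^2$ intermediate vertices, even if the pair is never processed.

**Proposition 5.2.** *Let $\alpha$ be the stable colouring of GPNN$_2^\sharp$. Two pairs $(v,u)$ in $V_i\times V_j$ have the same 2-FWL colour if and only if they have the same multiset*

$$\{\!\{(\alpha(v,w),\alpha(w,u))\mid w\in V_h,\ h\in \mathrm{Hub}(i)\cap \mathrm{Hub}(j)\}\!\}.$$

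## 6 Complexity Analysis

We now state the main result. Running times refer to a word RAM with $O(\log n)$-bit words.

**Theorem 6.1.** *For every fixed $k\ge2$, a deterministic algorithm running in time*

$$\tilde O\big(m+n^{k-1/(k-1)}\big)$$

*computes $\mathcal T_k(G)$, its stable colouring, and a string $\mathrm{cert}_k(G)$. Two partitioned graphs have the same string if and only if they are $k$-FWL equivalent. For $k=2$, the time is $s^{O(1)}(n+m)\log^3n$ and the complex has $s^{O(1)}(n+m)\log^2n$ faces.*

If the invariant is allowed to be stronger than $k$-FWL, the exponent roughly halves.

**Corollary 6.2.** *For every fixed $k\ge3$, an isomorphism invariant at least as expressive as $k$-FWL can be computed in time $\tilde O(n^{\lceil(k+1)/2\rceil})$.*

| | 3-WL | 4-WL | $(k+1)$-WL, $k\ge3$ |
|---|---|---|---|
| Standard algorithm | $n^3$ | $n^4$ | $n^{k+1}$ |
| Exactly as expressive | $n+m$ | $n^{5/2}$ | $n^{k-1/(k-1)}$ |
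| At least as expressive | $n+m$ | $n^2$ | $n^{\lceil(k+1)/2\rceil}$ |

*Table 1: Total running times, up to $\tilde O$ factors.*

Near-linear time meets a barrier at the next level.

**Theorem 6.3.** *From a graph $X$ with $m$ edges and no isolated vertices, one can construct in time $O(m)$ two partitioned graphs with $s\le4$ that 4-WL distinguishes if and only if $X$ contains a triangle.*

No near-linear algorithm for triangle detection is known. The classical bound is $O(m^{1.41})$ (Alon et al., 1997).

## 7 Practical Choices of Partitioning Schemes

Our bounds favour fine partitions. The natural choice is the stable partition of 1-WL. It refines the degree and core partitions used in GPNN, and supplying it does not change the power of $k$-FWL. This gives a statement about ordinary graphs.

**Corollary 7.1.** *Let two graphs each have at most $n$ vertices, at most $m$ edges, and stable 1-WL classes of size at most $s$. Then their 3-WL equivalence can be decided in time $s^{O(1)}(n+m)\log^3n$.*

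## 8 Conclusion, Limitations and Future Work

We showed that a partition into small parts makes 3-WL nearly as cheap as 1-WL. It also brings every higher level below the cost of listing its colouring.

The results are theoretical, and we have not optimised the polynomial in $s$. They give no speed-up when a part is large, as for uncoloured regular graphs. The synchronous network may still need many layers, whereas the algorithm only revisits colours whose inputs have changed. The best dependence on $s$, and the best exponent for $k\ge3$, remain open.

## References

- Alon, Yuster, Zwick. Finding and counting given length cycles. *Algorithmica*, 1997.
- Berkholz, Bonsma, Grohe. Tight lower and upper bounds for the complexity of canonical colour refinement. *Theory Comput. Syst.*, 2017.
- Cai, Fürer, Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
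- Chen et al. Connectivity-guided sparsification of 2-FWL GNNs. arXiv:2511.12838, 2025.
- Dorfman et al. Can we break fine-grained and NP-hardness barriers if we've seen the graph before? arXiv:2609.37979, 2026.
- Döring, Neuen. The classical Weisfeiler-Leman algorithm stabilizes in $O(n)$ rounds. arXiv:2609.17364, 2026.
- Downey, Sethi, Tarjan. Variations on the common subexpression problem. *J. ACM*, 1980.
- Evdokimov, Ponomarenko. On highly closed cellular algebras and highly closed isomorphisms. *Electron. J. Combin.*, 1999.
- Friedl, Rónyai. Polynomial time solutions of some problems in computational algebra. *STOC*, 1985.
- Fuhlbrück, Köbler, Verbitsky. Identifiability of graphs with small color classes by the Weisfeiler-Leman algorithm. *SIAM J. Discrete Math.*, 2021.
- Furst, Hopcroft, Luks. Polynomial-time algorithms for permutation groups. *FOCS*, 1980.
- Hella. Logical hierarchies in PTIME. *Inf. Comput.*, 1996.
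- Hevapathige, Wang. Permutation-invariant graph partitioning: How graph neural networks capture structural interactions? arXiv:2312.08671, 2023.
- Immerman, Lander. Describing graphs: A first-order approach to graph canonization. *Complexity Theory Retrospective*, 1990.
- Lichter, Ponomarenko, Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. *LICS*, 2019.
- Maron, Ben-Hamu, Serviansky, Lipman. Provably powerful graph networks. *NeurIPS*, 2019.
- McAllester. On the complexity analysis of static analyses. *J. ACM*, 2002.
- Morris et al. Weisfeiler and Leman go neural. *AAAI*, 2019.
- Morris, Rattan, Mutzel. Weisfeiler and Leman go sparse. *NeurIPS*, 2020.
- OpenAI. Unconditional time lower bounds for Weisfeiler–Leman equivalence. Preprint, 2026.
- Xu, Hu, Leskovec, Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
- Zhou et al. Distance-restricted folklore Weisfeiler-Leman GNNs with provable cycle counting power. arXiv:2309.04941, 2023.
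- *Decomposition-adaptive 2-FWL.* arXiv:2612.15180, 2026.
- *Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems.* arXiv:2612.37711, 2026.

# Appendix

## A Model Architecture

### A.1 Function spaces

For an active index tuple $\mathbf i$ of length $r\le k$, let $\mathcal S_{\mathbf i}$ be the space of rational functions on $V_{i_1}\times\dots\times V_{i_r}$ that depend only on the stable colour. Short tuples are padded by repeating their last entry. These spaces can only grow when faces are added.

We view elements of $\mathcal S_{ij}$ as matrices. We write $I_i$, $J_{ij}$ and $A_{ij}$ for the identity, all-ones and adjacency blocks. A product of spaces means the span of the products. The function $(C_1\otimes\dots\otimes C_k)F$ is obtained by applying the matrix $C_u$ to the $u$-th variable of $F$.

**Lemma A.1.**

1. *The spaces $\mathcal S$ are closed under pointwise products and under permuting, identifying and adding variables, within active tuples of length at most $k$.*
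2. *Take at most $k+1$ variables whose part indices form a face. Take a product of functions from the spaces $\mathcal S$, each in at most $k$ of these variables. Its sum over one variable lies in the corresponding space $\mathcal S$.*
3. *Suppose that $G$ and $H$ have the same colour multisets in every layer, on the same complex. Match functions that take equal values on equal colours. This linear bijection commutes with the operations above and preserves the sum of all values.*

*Proof.* Take a layer at which the colouring of the two graphs together is stable. By the symmetry of (1), the colour of $\mathbf v$ determines the colours of its permutations. For $a\ne b$, it also determines the colour of $\mathbf v[b/v_a]$, because the term $w=v_a$ is recognised by its equalities. These maps generate all substitutions of variables, which proves statement 1.

In statement 2, factors without the summed variable $w$ can be pulled out. Every other factor is a function of some $\alpha(\mathbf v[t/w])$. So the multiset in (1) determines the sum.

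These rules are the same in both graphs, and matching classes have equal sizes. This proves statement 3. ∎

### A.2 Clusters

The algebra $\mathcal S_{hh}$ is closed under transposition, so it is semisimple. It is the direct sum of the simple algebras $f\mathcal S_{hh}$, where $f$ ranges over its primitive central idempotents. Each $f$ is symmetric, because $f^\top$ is also such an idempotent and $ff^\top\neq0$.

A *cluster* is a record $K=(h,f,C,w)$ consisting of:

- a *hub* $h\in[p]$ and a primitive central idempotent $f$ of $\mathcal S_{hh}$;
- a set $C\ni h$ of *members*, with $(h,i)$ active for all $i\in C$;
- a positive integer *weight* $w$.

We write $i\in K$ for $i\in C$. Let $\mathrm{Hub}(i)$ be the set of hubs of the clusters containing $i$. The *view* of $i$ consists of the names, hubs and idempotents of these clusters, together with $\mathcal S_{hh}$ and $\mathcal S_{hi}$ for $h\in \mathrm{Hub}(i)$.

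We start from the base complex, with a cluster $(i,f,\{i\},1)$ for every $i$ and every primitive central idempotent $f$ of $\mathcal S_{ii}$.

To *fill* a set of indices is to add all its subsets of size at most $k+1$ as faces. After each step that adds faces, we restore the stable colouring. If $\mathcal S_{hh}$ has grown, we *split* each cluster $(h,f,C,w)$. It is replaced by the clusters $(h,f^*,C,w)$, one for each primitive central idempotent $f^*$ of the new algebra with $f^*f\ne0$.

### A.3 Rules for pairs

A *key* is a tuple $\kappa=(h_1,\dots,h_r)$ of indices with $2\le r\le k$. When all pairs $(h_a,i)$ are active, put

$$L_i^\kappa=\{M_1\odot\dots\odot M_r\mid M_a\in\mathcal S_{h_ai}\}.$$

Here $\odot$ is the columnwise Kronecker product, whose entry in row $(x_1,\dots,x_r)$ and column $v$ is $\prod_aM_a(x_a,v)$. With $\circ$ denoting the entrywise product,

$$(M_1\odot\dots\odot M_r)^\top(N_1\odot\dots\odot N_r)=(M_1^\top N_1)\circ\dots\circ(M_r^\top N_r).\tag{2}$$

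Let $\operatorname{col}L_i^\kappa$ be the span of all columns of these matrices. Each key has a list $\mathrm{Rep}(\kappa)$ of representatives, initially empty.

**Link.** For an active pair $(i,j)$ and $h\in \mathrm{Hub}(i)\cap \mathrm{Hub}(j)$, fill $\{h,i,j\}$.

**Merge.** Let $(i,j)$ be active, possibly with $i=j$. Let $K=(h,f,C,w)\ni i$ and $K'=(h',f',C',w')\ni j$ be distinct clusters with $w\le w'$. Suppose that

$$f\,\mathcal S_{hi}\mathcal S_{ij}\mathcal S_{jh'}f'\ne0.$$

Fill $\{h,i,j\}$, $\{h,j,h'\}$, and $\{l,h,h'\}$ for every $l\in C$. Delete the *lighter* cluster $K$, and change $K'$ to $(h',f',C\cup C',w+w')$.

**Register.** Apply this rule to each $i$ initially, and again whenever its view changes. For every key $\kappa$ with entries in $\mathrm{Hub}(i)$:

1. If $\operatorname{col}L_i^\kappa\not\subseteq\sum_{j\in \mathrm{Rep}(\kappa)}\operatorname{col}L_j^\kappa$, append $i$ to $\mathrm{Rep}(\kappa)$.
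2. Fill $\{i,j,h\}$ for every $j\in \mathrm{Rep}(\kappa)$ and every entry $h$ of $\kappa$.

Each appended index increases a dimension, so $|\mathrm{Rep}(\kappa)|\le s^k$.

To *settle* is to apply these three rules until nothing remains to be done. For $k=2$, the settled complex is $\mathcal T_2(G)$.

### A.4 Further rules for $k\ge3$

We also maintain two growing sets of active $k$-tuples of indices, the *sources* and the *stored* tuples. Initially the sources are the tuples $(i,\dots,i)$, and nothing is stored.

**Store.** Examine a source $\mathbf i$ when it is created, and again whenever $\mathcal S_{\mathbf i}$ or the view of one of its entries changes. Consider each choice of clusters $K_u=(h_u,f_u,C_u,w_u)\ni i_u$ with

$$(f_1\mathcal S_{h_1i_1}\otimes\dots\otimes f_k\mathcal S_{h_ki_k})\,\mathcal S_{\mathbf i}\ne0.\tag{3}$$

1. Fill the set of all entries of $\mathbf i$ and $\mathbf h=(h_1,\dots,h_k)$.
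2. For every stored tuple differing from $\mathbf h$ in exactly one position, fill the set of entries of the two tuples.
3. Settle. If the view of an entry of $\mathbf i$ has changed, restart the examination. Otherwise store $\mathbf h$.

**Join.** A *configuration* is a matrix of indices whose rows are stored tuples. There are two types:

- A *product configuration* has two rows. Its keys $\kappa_1,\dots,\kappa_k$ are its columns.
- A *sum configuration* has $k$ rows. Its key $\kappa_0$ is the diagonal. For $u\in[k]$, its key $\kappa_u$ is column $u$ without the diagonal entry.

For every configuration and every choice of $j_u\in \mathrm{Rep}(\kappa_u)$, one for each key, fill the set of all matrix entries and all $j_u$. Make $(j_1,\dots,j_k)$ a source.

The complex $\mathcal T_k(G)$ is the result of applying all five rules exhaustively.

### A.5 Implementation

We number the colour classes separately for each active $k$-tuple of indices. For every active $(\mathbf i,j)$, a *task* refines the classes on $\mathbf i$ by the multiset in (1), restricted to $w\in V_j$, and renumbers them lexicographically. A task runs when it is created and whenever a colouring that it reads is strictly refined.

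An active pair is examined for Link and Merge when it is created, and whenever its space or the view of an endpoint changes.

The simple components of a semisimple rational algebra, given by structure constants, can be computed in deterministic polynomial time (Friedl & Rónyai, 1985). We use this to find the idempotents, and order them by their coefficients in the basis of class indicators. Queues are first-in first-out, and ties are broken by indices and by these orders. No choice depends on vertex names.

## B Proofs

Let $\mathcal A$ be the algebra of block matrices generated by the current spaces $\mathcal S_{ij}$, and let $\mathcal A_{ij}$ denote its blocks. The *descendants* of a cluster are the clusters obtained from it by zero or more splits and merges.

**Lemma B.1.** *After every step, the following hold.*

1. *$I_i\in\sum_{K\ni i}\mathcal S_{ih}f\mathcal S_{hi}$ for every $i$, where $h$ and $f$ belong to $K$.*
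2. *The idempotent of any earlier cluster lies in the ideal of $\mathcal A$ generated by the idempotents of its current descendants.*
3. *All weights are at most $n$. Each index is in at most $s$ clusters and has been in the lighter cluster of at most $s\log_2n$ merges. Its view has changed $O(s^3\log n)$ times.*

*Proof.* Let $d(K)$ be the least rank of a nonzero matrix in $f\mathcal S_{hh}$, and let $Q$ attain it. By simplicity, $f\in\mathcal S_{hh}Q\mathcal S_{hh}$.

*Splits.* We have $f=\sum ff^*$, summed over the new idempotents with $f^*f\ne0$. This preserves statements 1 and 2. Each such $f^*$ has $f^*Q\ne0$, since otherwise $f^*f=0$. The $f^*$ are orthogonal idempotents commuting with $Q$, so the ranks of the $f^*Q$ sum to at most the rank of $Q$. Hence the new clusters satisfy $\sum d(K^*)\le d(K)$.

*Merges.* Choose $X=fM_1M_2M_3f'\ne0$ witnessing the rule. Multiplying from the inside outwards uses only faces of size at most two. So, already before the step,

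$$X\mathcal S_{h'h'}X^\top\subseteq f\mathcal S_{hh},\qquad X^\top\mathcal S_{hh}X\subseteq f'\mathcal S_{h'h'}.$$

Since $X^\top fX=X^\top X\ne0$, some $X^\top PQP'X$ with $P,P'\in\mathcal S_{hh}$ is nonzero. Thus $d(K')\le d(K)$, and by symmetry the two are equal.

The nonzero matrix $XX^\top=Xf'X^\top$ generates $f\mathcal S_{hh}$ as an ideal. After the step we have $X\in\mathcal S_{hh'}$, and therefore $f\in\mathcal S_{hh'}f'\mathcal S_{h'h}$. This preserves statement 2. The faces $\{l,h,h'\}$ then give $\mathcal S_{lh}f\mathcal S_{hl}\subseteq\mathcal S_{lh'}f'\mathcal S_{h'l}$ for $l\in C$, which preserves statement 1.

*Counting.* Neither operation increases $\sum_Kw(K)d(K)$ or $\sum_{K\ni i}d(K)$. Initially these are at most $n$ and $s$, respectively. This bounds the weights and the number of clusters containing $i$. The nonnegative quantity

$$\sum_{K\ni i}d(K)\log_2\frac n{w(K)}$$

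starts at no more than $s\log_2n$ and never increases. It drops by at least one whenever $i$ is in the lighter cluster of a merge.

Consequently, $i$ has at most $1+s\log_2n$ hubs over the whole run. Its view changes only at these merges, or when $\mathcal S_{hh}$ or $\mathcal S_{hi}$ grows for one of these hubs. Each such space grows at most $s^2$ times. ∎

**Paired functions.** To treat two graphs at once, let $H$ be as in Lemma A.1(3), on a complex produced for $G$ that also contains the base complex of $H$. Replace each function in a space $\mathcal S$ by the pair consisting of it and its match in $H$. Perform all operations componentwise, and let $\mathcal A$ be generated by these pairs. A pair in a space $\mathcal S$ is determined by its first component. Taking $H=G$ gives statements about $G$ alone.

**Lemma B.2.** *In a settled state, the following hold for paired functions.*

1. *For all $i,j$,*
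$$\mathcal A_{ij}=\sum_{K\ni i,j}\mathcal S_{ih}f\mathcal S_{hj}.\tag{4}$$
*In particular, $\mathcal A_{ii}=\mathcal S_{ii}$, and $f\mathcal Af'=0$ for distinct clusters.*
2. *$\mathcal A$ contains all $A_{ij}$ and $J_{ij}$. If $C\in\mathcal A_{ij}$, then $C\mathbf 1\in\mathcal S_i$.*
3. *Let $\kappa$ be a key with entries in $\mathrm{Hub}(i)$, and let $R$ be its list just after the last registration of $i$. Every $X\in L_i^\kappa$ is a sum of terms $YC$ with $j\in R$, $Y\in L_j^\kappa$ and $C\in\mathcal A_{ji}$.*

*Proof.* For an active pair $(i,j)$ and clusters $K\ni i$, $K'\ni j$, we claim that

$$f\mathcal S_{hi}\mathcal S_{ij}\mathcal S_{jh'}f'\subseteq
\begin{cases}f\mathcal S_{hh}&K=K',\\ \{0\}&K\ne K'.\end{cases}\tag{5}$$

The first case follows from Link. In the second case, every product $X$ on the left has first component zero, because Merge does not apply. Multiplying from the inside outwards gives $XX^\top\in\mathcal S_{hh}$. So both components of $XX^\top$ vanish, and hence so do both components of $X$.

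Lemma B.1(1) holds for pairs, since all its terms lie in $\mathcal S_{ii}$. Insert it on both sides of $\mathcal S_{ij}=I_i\mathcal S_{ij}I_j$ and apply (5). This shows that the right-hand sides of (4) contain the generators of $\mathcal A$. By (5) with $i=j$, they are closed under multiplication. This proves (4), and $\mathcal A_{ii}=\mathcal S_{ii}$ follows.

Now expand $f\mathcal A_{hh'}f'$ by (4). By (5), the term of a cluster $K''$ vanishes unless $K''=K$ and $K''=K'$. This completes statement 1.

Every nonzero $A_{ij}$ is in a generating space. Every $J_{ij}$ is a multiple of a product of all-ones blocks along the path $1,\dots,p$, with the same multiplier in both graphs. The vector $C\mathbf 1$ is the diagonal of $CJ_{ji}\in\mathcal S_{ii}$. This proves statement 2.

For statement 3, form a matrix $B$ by placing side by side finitely many elements that span the $L_j^\kappa$, $j\in R$. Register has joined every index in $R\cup\{i\}$ to every index in $R$ through all entries of $\kappa$. By (2), all blocks of $\Gamma=B^\top B$, $B^\top X$ and $X^\top X$ lie in $\mathcal A$.

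Since $\Gamma$ is symmetric, there is a rational polynomial $q$ with $\Gamma q(\Gamma)\Gamma=\Gamma$ in the first component. In that component, $Bq(\Gamma)B^\top$ is the orthogonal projection onto the column space of $B$. This space contains the columns of $X$, because the view of $i$ has not changed since its last registration. So

$$Z=X-Bq(\Gamma)B^\top X$$

has first component zero. Expanding $Z^\top Z$ shows that it lies in $\mathcal A_{ii}=\mathcal S_{ii}$. Hence $Z=0$ in both components. The blocks of $q(\Gamma)B^\top X$ are the required matrices $C$. ∎

The next lemma keeps the construction sparse for $k\ge3$.

**Lemma B.3.** *At most $D=s^{k-1}(1+\log_2n)$ stored tuples have prescribed entries in $k-1$ given positions.*

*Proof.* List these tuples in the order in which they were stored. For the $a$-th tuple, let $K^a$ be the cluster used in the remaining position, with hub $h^a$, idempotent $f^a$ and weight $w^a$ at the moment of storing. The hubs $h^a$ are distinct.

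Choose a nonzero function in (3). View it as a matrix $X_a$ whose columns are indexed by $V_{h^a}$ and whose rows are indexed by the other $k-1$ variables. Then $X_af^a=X_a$. By step 1 of Store, this function lies in the space of the stored tuple.

Let $a<b$, and consider the settled state in which the $b$-th tuple is stored. Step 2 and Lemma A.1 give $X_a^\top X_b\in f^a\mathcal Af^b$. If this matrix is nonzero, Lemmas B.1(2) and B.2(1) force $K^b$ to be a descendant of $K^a$. Its hub is different, so its weight has at least doubled.

Thus the matrices $X_a$ with a common value of $\lfloor\log_2w^a\rfloor$ have pairwise orthogonal, nonzero column spaces. These lie in a space of dimension at most $s^{k-1}$, and there are at most $1+\log_2n$ such values. ∎

### Proof of Theorem 5.1

The construction terminates, since faces and lists grow within finite sets and views change finitely often.

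**Invariance.** Suppose that $G$ and $H$ are $k$-FWL equivalent, and use the matching of Lemma A.1 on the full complex. By induction, the two runs make the same choices, and their equally numbered classes and idempotents are matched.

Indeed, the tasks, the multiplication tables and the tests in Merge and Store use only operations preserved by the matching. For Register, the columns of $X$ lie in the column space of $B$ exactly when $Z^\top Z=0$ for some $Z=X-Bq(B^\top B)B^\top X$. By (2), this condition is preserved as well.

So the complexes are equal. On this common complex, the colours of (1) are functions of the $k$-FWL colours, and their multisets agree. This proves statement 1 and one direction of statement 2.

**Reduction to a closure property.** Now suppose that the network does not distinguish $G$ and $H$. The colours after one layer record all faces, so the complexes are equal and we may use paired functions. We construct spaces $\mathcal B_{\mathbf i}$ of paired functions, for *all* $\mathbf i\in[p]^k$, with these properties:

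- (a) They contain the constants and the indicators of equality and adjacency of any two variables.
- (b) They are closed under pointwise products and under
$$(F_1,\dots,F_k)\mapsto\sum_{v_0\in V_{i_0}}\prod_{t=1}^kF_t(\mathbf v[t/v_0]).\tag{6}$$
- (c) Summing out all variables but the first maps $\mathcal B_{\mathbf i}$ into $\mathcal S_{i_1}$.

This suffices. The multiplicities in a $k$-FWL update are values of (6), and the indicator of a level set of a paired function is a polynomial in that function. By induction, the paired indicator of every $k$-FWL colour lies in $\mathcal B$. By (c), its two components have equal sums, so $G$ and $H$ are $k$-FWL equivalent.

For statement 3, take $H=G$ and apply (c) to the class of $(v,\dots,v)$. The $k$-FWL class of $v$ is then a union of network classes. The reverse refinement was noted above.

**The case $k=2$.** Take $\mathcal B_{ij}=\mathcal A_{ij}$. Lemma B.2(2) gives (a) and (c), and (6) is matrix multiplication.

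By (4) and (2), entrywise products in $\mathcal A_{i'i}$ are spanned by matrices $W^\top X$. Here $W\in L_{i'}^\kappa$ and $X\in L_i^\kappa$, for a key $\kappa$ of two common hubs. After transposing if necessary, the last registration of $i$ is no later than that of $i'$. Write $X=\sum YC$ as in Lemma B.2(3). The index $i'$ was joined to every representative in this sum, so $W^\top Y\in\mathcal A$ by (2). Hence $W^\top X\in\mathcal A$.

**The case $k\ge3$.** Let $\mathcal B_{\mathbf i}$ be spanned by the functions $(C_1\otimes\dots\otimes C_k)F$, where $\mathbf j$ is a source, $F\in\mathcal S_{\mathbf j}$ and $C_u\in\mathcal A_{i_uj_u}$.

Applying blocks $I$, $A$ and $J$ to equality indicators on the sources $(i,\dots,i)$ gives (a). For (c), summing out variables $2,\dots,k$ contracts $F$ with the vectors $C_u^\top\mathbf 1\in\mathcal S_{j_u}$. The result is $C_1c$ for some $c\in\mathcal S_{j_1}$, and $C_1c=C_1\operatorname{diag}(c)\mathbf 1\in\mathcal S_{i_1}$.

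For (b), we first show that every element of $\mathcal B_{\mathbf i}$ is a sum of functions

$$(M_1^\top\otimes\dots\otimes M_k^\top)\Phi,\qquad \mathbf h\text{ stored},\ \ \Phi\in\mathcal S_{\mathbf h},\ \ h_u\in \mathrm{Hub}(i_u),\ \ M_u\in\mathcal S_{h_ui_u}.\tag{7}$$

Use (4) to expand each $C_u$ into terms $M_u^\top f_uN_u$, and put $\Phi=(\bigotimes_uf_uN_u)F$. Its squared norm is $\langle F,(\bigotimes_uN_u^\top f_uN_u)F\rangle$. Since $N_u^\top f_uN_u\in\mathcal S_{j_uj_u}$, this number is the same in both graphs. So either $\Phi=0$, or (3) holds for the source $\mathbf j$. In the latter case, the last examination of $\mathbf j$ stored $\mathbf h$ and ensured that $\Phi\in\mathcal S_{\mathbf h}$. This proves (7).

Now take the $F_t$ in (6) to be of the form (7), with functions $\Phi_t$. Their stored tuples are the rows of a sum configuration. Let $\Psi=\bigotimes_t\Phi_t$, with its variables grouped according to the keys $\kappa_0,\dots,\kappa_k$. The product in (6) equals

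$$(X_0^\top\otimes\dots\otimes X_k^\top)\Psi,\qquad X_u\in L_{i_u}^{\kappa_u}.$$

By Lemma B.2(3), it is a sum of terms

$$(C_0^\top\otimes\dots\otimes C_k^\top)\,\Theta,\qquad \Theta=(Y_0^\top\otimes\dots\otimes Y_k^\top)\Psi,$$

where $j_u\in \mathrm{Rep}(\kappa_u)$, $Y_u\in L_{j_u}^{\kappa_u}$ and $C_u\in\mathcal A_{j_ui_u}$.

Each $Y_u$ is a columnwise Kronecker product, so $\Theta$ factors as $\prod_t\tilde F_t(\mathbf y[t/y_0])$. Here $\tilde F_t$ is obtained from $\Phi_t$ by applying matrices between hubs and representatives. Join has filled the set of all these indices, so each $\tilde F_t$ lies in its space $\mathcal S$.

Summing over $v_0$ replaces $C_0^\top$ by a sum over $y_0$ weighted by $C_0\mathbf 1\in\mathcal S_{j_0}$. By Lemma A.1, this weighted sum of $\Theta$ lies in $\mathcal S_{(j_1,\dots,j_k)}$. That tuple is a source, so the result of (6) lies in $\mathcal B_{\mathbf i}$.

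For a pointwise product of two functions (7), apply the same argument to their product configuration. There is then no position $0$ and no summation. ∎

### Proof of Proposition 5.2

Take $H=G$. Every matrix in $\mathcal A$ is constant on 2-FWL classes, by Lemma A.1 for the full complex. The preceding proof puts all indicators of these classes in $\mathcal A$. By (4), $\mathcal A_{ij}$ is spanned by products of two network class indicators through a common hub. The entries of these products are exactly the multiplicities in the stated multiset. ∎

### Proof of Theorem 6.1

**The string.** Output the complex and, for every numbered class, its size, its initial colour and the multisets computed by its tasks. Equivalent graphs give identical runs, and hence identical strings. Conversely, the string determines the colour multiset of every layer of (1), by induction on the layer. So equal strings imply equivalence, by Theorem 5.1.

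**Local work.** Every task and every algebraic test involves $s^{O(1)}$ numbers of $s^{O(1)}$ bits. Bit lengths do not accumulate, because spaces are stored as colourings and idempotents are recomputed from them. Each local colouring is refined at most $s^k$ times, so each face causes $s^{O(1)}$ task executions. Balanced search trees add a factor $O(\log n)$. The work on member lists in merges and splits is charged to the members whose views change.

**The case $k=2$.** By Lemma B.1, Merge adds $O(sn\log n)$ faces. Each index registers $s^{O(1)}\log n$ times and adds $s^{O(1)}$ faces each time. Link creates no new active pair. So there are $O(m)+s^{O(1)}n\log n$ active pairs.

Each active pair is examined $s^{O(1)}\log n$ times and receives $O(s\log n)$ faces from Link. This gives both stated bounds.

**The case $k\ge3$.** The same lemma shows that only $N=\tilde O(n)$ keys are ever registered. Join can act only on configurations whose keys are all registered, and we enumerate these as follows.

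For a product configuration, choose $k-1$ columns and complete the two rows. By Lemma B.3, there are at most $N^{k-1}D^2$ possibilities.

For sum configurations, put $\theta=\lceil n^{1-1/(k-1)}\rceil$. When a key of length $k-1$ is first registered, assign it to the first of its entries that has received fewer than $\theta$ keys. If there is no such entry, assign it to its first entry. At most $N/\theta$ indices ever receive $\theta$ keys. Hence every index receives at most

$$\theta+(N/\theta)^{k-2}=\tilde O\big(n^{1-1/(k-1)}\big)$$

keys. In a sum configuration $(h_{tu})$, the key $\kappa_1$ is assigned to some entry $h_{t1}$ with $t\ne1$. We can therefore find the configuration in four stages:

1. Choose $t$ and the $k-1$ keys other than $\kappa_1$ and $\kappa_t$, in $O(N^{k-1})$ ways.
2. Complete row $t$, where only $h_{t1}$ is missing, in at most $D$ ways.
3. Choose $\kappa_1$ among the keys assigned to $h_{t1}$.
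4. Complete the other rows, each of which now lacks only column $t$, in at most $D^{k-1}$ ways.

Representatives can then be chosen in $s^{O(1)}$ ways. In total there are $\tilde O(n^{k-1/(k-1)})$ partial and complete choices.

Every list consulted in this enumeration only grows. We keep each partial choice, indexed by the list that it consults next, and extend it whenever that list gains an entry. Each choice is thus generated once during the whole run.

The same bound therefore holds for the applications of Join and for the sources. Each source is examined $\tilde O(1)$ times. By Lemma B.3, an examination adds $\tilde O(1)$ faces and takes $\tilde O(1)$ time, apart from settling and recolouring. As for $k=2$, all settling and recolouring together cost $\tilde O(1)$ per index and per face not created by Link. The total is $\tilde O(m+n^{k-1/(k-1)})$. ∎

### Proof of Corollary 6.2

Let $r=\lceil(k+1)/2\rceil$. We use a sparse version of the tuple extension of Evdokimov & Ponomarenko (1999). Add to $G$ a vertex for each $x\in V^r$. For each $t\in[r]$, join $x$ to $x_t$ by a path of length two. Also join $x$ to a new vertex $(t,x^{-t})$, where $x^{-t}$ omits coordinate $t$.

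Partition the vertices by their kind, by $t$ where present, and by the parts of their entries. The new graph has size $O(n^r)$ and parts of size at most $s^r$. Output its string $\mathrm{cert}_2$.

Suppose that two graphs give the same string. Then the 2-FWL algebras of their extensions are matched as in Lemma A.1. Products of adjacency blocks give matched matrices $P_t(x,v)=[x_t=v]$ and $N_t(x,y)=[x^{-t}=y^{-t}]$.

View functions on $V^{2r}$ as $V^r\times V^r$ matrices. Equality and adjacency between the two halves are $P_aP_b^\top$ and $P_aAP_b^\top$. Within one half, they are obtained by multiplying the diagonals of these matrices by the all-ones matrix.

An update of $2r$-WL counts, for each class $M$ and each coordinate, the replacements of that coordinate that land in $M$. These counts are the entries of $N_tM$ and $MN_t$. By induction, equally coloured $2r$-WL classes are matched, so they have equal sizes. Since $2r\ge k+1$, the graphs are $k$-FWL equivalent. ∎

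### Proof of Theorem 6.3

We use parity gadgets in the style of Cai et al. (1992). A *cell* is an edge or a single vertex of $X$, viewed as a set. For $\varepsilon\in\mathbb F_2$, the graph $G_\varepsilon$ has a part $\{(\sigma,c,z)\mid z\in\mathbb F_2^c\}$ for each *side* $\sigma\in\{0,1\}$ and each cell $c$. For every edge $e$ of $X$:

- join $(\sigma,e,z)$ to $(\sigma,\{u\},z(u))$ for $u\in e$;
- join $(0,e,z)$ to $(1,e,z')$ when $\sum_{u\in e}(z(u)+z'(u))=\varepsilon$.

Two graphs are 4-WL equivalent exactly when Duplicator wins the bijective game with four pebble pairs (Cai et al., 1992; Hella, 1996). In each round, Spoiler lifts a pair, Duplicator chooses a bijection, and Spoiler places the pair on a vertex and its image. Duplicator must maintain a partial isomorphism. In particular, each pebble pair stays in one part, where it defines a *shift*, the difference of its two vectors.

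**Suppose that $X$ is triangle-free.** Let $U_\sigma$ be the union of the pebbled cells on side $\sigma$. Duplicator maintains functions $t_\sigma:U_\sigma\to\mathbb F_2$ whose restrictions are the shifts. She also ensures that $\tau=t_0+t_1$ properly colours every pebbled edge contained in $U_0\cap U_1$. These conditions give a partial isomorphism, and they survive the lifting of a pebble.

With at most three pebbles, one side has at most one. So $U_0\cap U_1$ is empty, a single vertex, or a properly coloured pebbled edge.

Consider any part $(\sigma,c)$. The pebbled cells and $c$ form a triangle-free graph with at most four edges, which is bipartite. Extend $\tau$ to a proper 2-colouring of this graph. Then extend $t_\sigma$ to $c$ so that $t_0+t_1$ agrees with the colouring wherever both are defined. Duplicator maps this part by the resulting shift. Doing so for every part gives a bijection that maintains the invariant.

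**Suppose that $uvw$ is a triangle.** If two pebbles on edge cells of one side have different shifts at a common vertex $x$, Spoiler wins by moving another pebble to the cell $\{x\}$ on that side.

He begins by pebbling the cells $uv,vw$ on side 0 and $uv,uw$ on side 1. Unless he can win as above, the shifts define $t_0$ and $t_1$ on $\{u,v,w\}$. Some edge $ab$ of the triangle has $\tau(a)=\tau(b)$, and it is pebbled on some side $\sigma$. Spoiler moves the other pebble of side $\sigma$ to the cell $ab$ on side $1-\sigma$.

If its shift disagrees with $t_{1-\sigma}$, he wins as above. Otherwise the two shifts on $ab$ have total parity zero, so adjacency between these two pebbles is not preserved. ∎

### Proof of Corollary 7.1

Run colour refinement on the disjoint union, in time $O((n+m)\log n)$. If some class has different sizes in the two graphs, they are inequivalent. Otherwise the classes give commonly numbered partitions with parts of size at most $s$. Since 2-FWL determines the 1-WL colours, supplying these partitions does not change equivalence. Apply Theorem 6.1. ∎
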